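# MuonMix Revisited: A Short Elementary Convergence Proof for Mixed-LMO Block-Periodic Training

Claude

*Autonomous unpublished manuscript*

## Abstract

MuonMix updates some weight matrices by block-periodic orthogonalization and the others by elementwise signs. The original proof of its high-probability convergence theorem treats four kinds of update separately, converts between full and block spectral norms, and applies a Hilbert-space concentration inequality at every iteration. We prove the same theorem, under the same hypotheses and parameter choices, without these three steps. A single norm, weighted by the step sizes, controls full and block updates together. A telescoping identity and Markov's inequality control the noise of the whole run. The proof is self-contained and gives a stronger bound: the explicit sharding factor $\sqrt{rc}$ disappears, and the leading $T^{-1/4}$ term needs no logarithm.

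## 1 Introduction

Muon (Jordan et al., 2024) trains a neural network by orthogonalizing the momentum of each hidden weight matrix. This requires communication when the matrix is spread over an $r\times c$ grid of devices. MuonBP (Khaled et al., 2025) therefore orthogonalizes the whole matrix only every $p$ steps and works on shards in between. MuonMix (Anonymous, 2026) also moves selected layers to Signum (Bernstein et al., 2018), whose update is unaffected by sharding. Each of these updates is a linear minimization oracle (LMO) for some norm.

The main theorem of Anonymous (2026) states that MuonMix reaches gradient norm $\widetilde O(T^{-1/4})$ with high probability. Two things make it harder than the usual in-expectation analysis of momentum. First, the norm changes over time, so momentum error created under one norm is later measured in another. The original proof handles this by norm conversion, at a cost of $\sqrt{rc}$. Second, the noise must be controlled with high probability. The original proof does this at each iteration, using vector-valued concentration and a union bound.

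**Our approach.** When two step types interact, we apply smoothness in the smaller of their two primal norms. No conversion is then needed, and the theorem's step-size condition gives the same bound for every pair of types. For the noise, we use the fact that descent involves only its sum over time. The sum of its squares telescopes, leaving one scalar quantity to control. This paper makes three contributions.

- We replace the separate analyses of groups and step types by one inequality (Lemma A.1), which bounds both the curvature term and the momentum drift.
- We replace vector-valued concentration and the union bound over time by an identity and Markov's inequality (Lemma A.2).
- We deduce the MuonMix theorem at full strength, with smaller constants and without $\sqrt{rc}$ or $\log T$ (Theorem 1).

## 2 Related Work and Preliminaries

### 2.1 Related Work

**LMO-based optimization.** Cutkosky & Mehta (2020) analyze normalized momentum through a descent inequality and a split of the momentum error into initial error, drift and averaged noise. We use both ideas. Pethick et al. (2025), Kovalev (2025) and Riabinin et al. (2025) develop them for general and layerwise norms. These results hold in expectation and for a fixed geometry. Cutkosky & Mehta (2021) and Hao et al. (2025) give high-probability analyses with logarithmic factors in $T$. Anonymous (2026) follows Hao et al. and cites Lemma 2.4 of Liu et al. (2023a), a Hilbert-space inequality of the kind proved by Pinelis (1994). That is the only earlier proof of the MuonMix theorem known to us.

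**Distributed and alternating updates.** The block spectral norm, the balanced step sizes and the harmonic mean of smoothness constants come from Khaled et al. (2025). So does the factor $\sqrt{rc}$ in the momentum drift. Bolatov et al. (2026) alternate spectral and sign steps, and they too analyze each step type separately and convert between norms. Shen & Li (2026) allow adaptive switching between full and block steps, but take a bound on the momentum error as a hypothesis.

**Scalar arguments for vector noise.** Rakhlin & Sridharan (2017) derive tail bounds for vector martingales from pathwise inequalities and scalar tail bounds. Lemma A.2 is an instance of that principle. Closest to it is the analysis of Adam by Li et al. (2023), who sum a recursion for the squared momentum error. They avoid $\log T$ under bounded noise, with parameters that depend on the confidence level. Canceling a martingale's variance against a negative quadratic term is also an established device (Harvey et al., 2019; Li & Orabona, 2020; Liu et al., 2023b). Here we apply these ideas to the averaged noise alone, where the cancellation is exact.

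### 2.2 Preliminaries

**Problem setup.** The variable $\mathbf x=(\mathbf x^1,\dots,\mathbf x^H)$ consists of $H$ matrices, with the Frobenius inner product. The objective $f$ is differentiable, $f\ge f^*>-\infty$, and $\Delta=f(\mathbf x_0)-f^*>0$. Iteration $t$ draws a fresh mini-batch and computes a stochastic gradient $\mathbf G_t=\nabla f(\mathbf x_t)+e_t$. Let $\mathcal F_t$ be the history up to and including that draw.

**Notation.** The layers form a spectral group $\mathrm{mu}$ and a sign group $\mathrm{sg}$. The index $g$ ranges over the nonempty groups. Each layer has a norm $\|\cdot\|_j$, with dual $\|\cdot\|_{j*}$, for each step type $j\in\{\mathrm{full},\mathrm{block}\}$.

- In group $\mathrm{mu}$, $\|X\|_{\rm full}$ is the spectral norm, and $\|X\|_{\rm block}$ is the largest spectral norm among the $rc$ shards of $X$.
- In group $\mathrm{sg}$, both are the entrywise max norm.

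Passing to a submatrix cannot increase the spectral norm. Hence, in both groups,

$$\|X\|_{\rm block}\le\|X\|_{\rm full},\qquad\text{and by duality}\qquad \|X\|_{{\rm full}*}\le\|X\|_{{\rm block}*}.\tag{1}$$

Stationarity is measured by

$$\mathcal G(\mathbf x)=\sum_{\ell=1}^H\|\nabla_\ell f(\mathbf x)\|_{{\rm full}*}=\sum_{\ell\in\rm mu}\|\nabla_\ell f(\mathbf x)\|_{\rm nuc}+\sum_{\ell\in\rm sg}\|\nabla_\ell f(\mathbf x)\|_1 .$$

**Linear minimization oracle.** We write $\mathrm{LMO}_j(B)$ for a minimizer of $\langle B,X\rangle$ over $\|X\|_j\le1$. The minimum value is $-\|B\|_{j*}$. The block unit ball is a product over shards, so $\mathrm{LMO}_{\rm block}$ acts on each shard independently.

## 3 Proposed Analysis

### 3.1 Algorithm Description

The theorem concerns MuonMix with exact LMOs. Let $j_t=\mathrm{full}$ if $p\mid t$, and $j_t=\mathrm{block}$ otherwise. Group $g$ has step sizes $\eta^g_{\rm full},\eta^g_{\rm block}>0$ and an averaging weight $\alpha^g\in(0,1]$. In the original notation, $\alpha^{\rm mu}=1-\mu$ and $\alpha^{\rm sg}=1-\beta$. Starting from $\mathbf B_0=\mathbf G_0$, each layer $\ell\in g$ follows

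$$\mathbf B_t^\ell=(1-\alpha^g)\mathbf B_{t-1}^\ell+\alpha^g\mathbf G_t^\ell\quad(t\ge1),\qquad \mathbf x_{t+1}^\ell=\mathbf x_t^\ell+\eta^g_{j_t}\mathrm{LMO}_{j_t}(\mathbf B_t^\ell)\quad(t\ge0).\tag{2}$$

### 3.2 Convergence Analysis

The assumptions are those of Anonymous (2026). As in Appendix B of that paper, they apply to the norms of both step types, and fresh sampling makes the noise a martingale difference sequence.

**Assumption 1 (Layerwise Smoothness).** *There are constants $L_{\ell,j}>0$ such that, for all $\ell,j,\mathbf x,\mathbf y$,*

$$\|\nabla_\ell f(\mathbf x)-\nabla_\ell f(\mathbf y)\|_{j*}\le L_{\ell,j}\|\mathbf x^\ell-\mathbf y^\ell\|_j .$$

*For sign layers, $L_{\ell,\rm full}=L_{\ell,\rm block}$.*

**Assumption 2 (Layerwise Bounded Noise).** *For all $t,\ell,j$, we have $\mathbb E[e_t\mid\mathcal F_{t-1}]=0$ and $\|e_t^\ell\|_{j*}\le\sigma_\ell$ almost surely.*

Fix $C_1^g,C_2^g>0$ with $C_1^g\|X\|_{j*}\le\|X\|_F\le C_2^g\|X\|_{j*}$ for both $j$ and all layers of $g$. Define

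$$K^g=\frac{C_2^g}{C_1^g},\qquad \sigma^g=\sum_{\ell\in g}\sigma_\ell,\qquad L_j^g=\sum_{\ell\in g}L_{\ell,j},\qquad \frac1{\widehat L^g}=\frac1{pL^g_{\rm full}}+\frac{p-1}{pL^g_{\rm block}},$$

$$\eta^g=\max_j\eta_j^g,\qquad \gamma=\frac{\min_g\eta^g_{\rm full}+(p-1)\min_g\eta^g_{\rm block}}p,\qquad \kappa^g=\frac{\eta^g}{\gamma}.$$

The quantities $\widehat L^g,\eta^g,\gamma$ are called $\widehat L^g_{BP},\eta^g_{\max},\gamma^{\rm mix}$ in the original. Its balance condition is

$$L^g_{\rm full}\,\eta^g_{\rm full}=L^g_{\rm block}\,\eta^g_{\rm block}\qquad\text{for each }g,\tag{3}$$

which for the sign group says that the two step sizes are equal.

**Theorem 1 (Convergence of MuonMix).** *Let Assumptions 1 and 2 and condition (3) hold, and let $p\mid T$. Run (2) with*

$$\eta^g=\sqrt{\frac{\Delta\alpha^g}{T\widehat L^g}},\qquad \alpha^g=\min\Bigg\{\frac{\sqrt{\Delta\widehat L^g}}{\sigma^g\sqrt T},\,1\Bigg\},\tag{4}$$

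*where $\alpha^g=1$ if $\sigma^g=0$. Put*

$$R^g=\frac{\sqrt{\Delta\widehat L^g}}{\sqrt T}+\frac{\sqrt{\sigma^g}\,(\Delta\widehat L^g)^{1/4}}{T^{1/4}},\qquad Z^g=\frac{4\kappa^g(\sigma^g)^2}{\sqrt{\Delta\widehat L^gT}}.$$

*For every $\delta\in(0,1)$, the following two bounds hold together with probability at least $1-\delta$:*

$$\min_{0\le t<T}\mathcal G(\mathbf x_t)\le\sum_g\Big[\kappa^g\Big(7+2K^g\sqrt{2\log\tfrac{2H}\delta}\Big)R^g+Z^g\Big],\tag{5}$$

$$\min_{0\le t<T}\mathcal G(\mathbf x_t)\le\sum_g\Big[\kappa^g(5+2K^g)R^g+2\kappa^gK^g\sigma^g\sqrt{\tfrac{2\log(H/\delta)}T}+Z^g\Big].\tag{6}$$

*In particular, with $\rho^{\rm mu}=\sqrt{rc}$ and $\rho^{\rm sg}=1$,*

$$\min_{0\le t<T}\mathcal G(\mathbf x_t)\le\sum_g\Big[\kappa^g\Big(10\rho^g+8K^g\sqrt{\log\tfrac{2HT}\delta}\Big)R^g+Z^g\Big].\tag{7}$$

Inequality (7) is exactly Theorem 1 of Anonymous (2026). The proof is in Appendix A.

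**Discussions.** First, the proof keeps the descent inequality and the error split of Cutkosky & Mehta (2020), and removes the machinery that the original proof adds to them. Table 1 lists the differences.

Table 1: Ingredients of the two proofs.

| Ingredient | Anonymous (2026) | This paper |
|---|---|---|
| Descent and drift estimates | One pair for each group and step type | One pair |
| Norm comparison | $\Vert X\Vert_{\rm block}\le\Vert X\Vert_{\rm full}\le\sqrt{rc}\,\Vert X\Vert_{\rm block}$ | First inequality only |
| Probabilistic tool | Cited Hilbert-space concentration | Markov's inequality for a scalar exponential |
| Events to control | One per layer and iteration | One per layer |

Second, the explicit factor $\sqrt{rc}$ in (7) comes from the original proof technique, since (5) has the same form for both groups. Sharding can still affect the bound through $\widehat L^{\rm mu}$, $K^{\rm mu}$, $\sigma^{\rm mu}$ and the ratios $\kappa^g$.

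Third, suppose the problem parameters are fixed and every $\sigma^g>0$. Then all step sizes have order $T^{-3/4}$, so $\kappa^g=O(1)$. Bound (6) becomes $O\big(T^{-1/4}+\sqrt{\log(H/\delta)/T}\big)$, with the confidence level appearing only in the lower-order term.

## 4 Conclusion

The MuonMix theorem follows from the basic descent argument for normalized momentum and two short lemmas. One puts full and block steps under a common norm, and the other bounds the total noise of a run. The same argument removes the explicit sharding factor and the logarithm of the horizon.

## AI Use Statement

This paper, including its proofs, was written by an AI model.

## Reproducibility Statement

Section 3.2 states the hypotheses, and Appendix A contains the complete proof. No claim depends on experiments.

# Appendix

## A Proof of Theorem 1

**Notation.** When working within one group, we drop the superscript $g$ and restrict vectors to the layers of that group. Set $q=1-\alpha$ and $A=\widehat L\eta^2$, and define the norms

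$$h_j(v)=\eta_j\sum_{\ell\in g}\|v^\ell\|_{j*},\qquad |v|=\max\{h_{\rm full}(v),\,h_{\rm block}(v)\}.$$

Assumption 2 gives $|e_t|\le\eta\sigma$.

### A.1 Analysis for Full and Local Block Steps

**Lemma A.1.** *Every point $\mathbf y$ of the segment $[\mathbf x_t,\mathbf x_{t+1}]$ satisfies $|\nabla f(\mathbf y)-\nabla f(\mathbf x_t)|\le A$.*

*Proof.* Write $i=j_t$ and fix a type $j$. Let $k=\mathrm{full}$ if $i=j=\mathrm{full}$, and $k=\mathrm{block}$ otherwise. By (1), $\|\cdot\|_{j*}\le\|\cdot\|_{k*}$ and $\|\cdot\|_k\le\|\cdot\|_i$. Assumption 1 for type $k$ therefore gives

$$h_j\big(\nabla f(\mathbf y)-\nabla f(\mathbf x_t)\big)\le\eta_j\sum_{\ell\in g}L_{\ell,k}\|\mathbf y^\ell-\mathbf x_t^\ell\|_k\le L_k\eta_i\eta_j\le(L_k\eta_k)\,\eta,$$

where the last step uses $k\in\{i,j\}$. By (3), $L_k\eta_k/\widehat L=(\eta_{\rm full}+(p-1)\eta_{\rm block})/p\le\eta$. ∎

### A.2 Analysis for the Momentum Noise

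**Lemma A.2.** *Let $\xi_1,\dots,\xi_n$ be martingale differences in a Euclidean space, with $\|\xi_t\|\le b$. For $\alpha\in(0,1]$ and $q=1-\alpha$, set $z_0=0$ and $z_t=qz_{t-1}+\alpha\xi_t$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sum_{t=1}^n\|z_t\|^2\le b^2\big(\alpha n+2\log(1/\delta)\big).$$

*Proof.* The case $b=0$ is trivial, so rescale to $b=1$. Put $Y_t=\langle z_{t-1},\xi_t\rangle-\frac12\|z_{t-1}\|^2$. Expanding the square gives

$$\|z_t\|^2-q\|z_{t-1}\|^2=\alpha^2\|\xi_t\|^2+2\alpha qY_t .$$

The left sides sum to $\alpha\sum_t\|z_t\|^2+q\|z_n\|^2$. Hence

$$\sum_t\|z_t\|^2\le\alpha n+2q\sum_tY_t .$$

A centered real random variable $X\in[-s,s]$ satisfies $\mathbb E\exp X\le\cosh s\le\exp(s^2/2)$, because the exponential lies below its chord on $[-s,s]$ (Hoeffding, 1963). Apply this conditionally on the past, with $X=\langle z_{t-1},\xi_t\rangle$ and $s=\|z_{t-1}\|$. It shows that $\exp Y_t$ has conditional mean at most $1$, so $\mathbb E\exp\sum_tY_t\le1$. By Markov's inequality, $\sum_tY_t\le\log(1/\delta)$ with probability at least $1-\delta$. ∎

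### A.3 Descent Analysis for Mixed-Norm LMOs

**Theorem A.1 (General Step Sizes and Momenta).** *Let Assumptions 1 and 2 and condition (3) hold, let $p\mid T$, and let $\alpha^g\in(0,1]$ be arbitrary. For $\delta\in(0,1)$, put*

$$\theta^g=\min\Big\{1,\;K^g\sqrt{\alpha^g+2\log(H/\delta)/T}\Big\}.$$

*Then, with probability at least $1-\delta$,*

$$\min_{0\le t<T}\mathcal G(\mathbf x_t)\le\frac\Delta{\gamma T}+2\sum_g\kappa^g\Big(\frac{\widehat L^g\eta^g}{\alpha^g}+\frac{\sigma^g}{\alpha^gT}+\sigma^g\theta^g\Big).\tag{A.1}$$

*Proof.* Write $\nabla_t=\nabla f(\mathbf x_t)$. In each group, define the averaged noise by $z_0=0$ and $z_t=qz_{t-1}+\alpha e_t$.

**Noise.** Apply Lemma A.2 to each layer in the Frobenius norm, with $n=T-1$, $b=C_2\sigma_\ell$ and failure probability $\delta/H$. With probability at least $1-\delta$, all $H$ conclusions hold. Cauchy–Schwarz then gives, in each group,

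$$\frac1T\sum_{t<T}|z_t|\le\frac\eta{C_1}\sum_{\ell\in g}\Big(\frac1T\sum_{t<T}\|z_t^\ell\|_F^2\Big)^{1/2}\le\eta\sigma K\sqrt{\alpha+2\log(H/\delta)/T}.$$

Also $|z_t|\le\eta\sigma$, since $z_t$ is a convex combination of $0,e_1,\dots,e_t$. Thus

$$\sum_{t<T}|z_t|\le T\eta\sigma\theta.\tag{A.2}$$

The rest of the proof is deterministic.

**Drift.** Let $d_t=\mathbf B_t-\nabla_t-z_t$. By (2), $d_0=e_0$ and $d_t=q(d_{t-1}+\nabla_{t-1}-\nabla_t)$. Lemma A.1 gives $|d_t|\le q(|d_{t-1}|+A)$, so $|d_t|\le q^t\eta\sigma+qA/\alpha$ by induction. Therefore

$$|\mathbf B_t-\nabla_t|\le|z_t|+q^t\eta\sigma+qA/\alpha.\tag{A.3}$$

**Descent.** By the mean value theorem, $f(\mathbf x_{t+1})-f(\mathbf x_t)=\langle\nabla f(\mathbf y_t),\mathbf x_{t+1}-\mathbf x_t\rangle$ for some $\mathbf y_t\in[\mathbf x_t,\mathbf x_{t+1}]$. Let $u$ be the part of $\mathbf x_{t+1}-\mathbf x_t$ in one group, and let $h=h_{j_t}$. The definition of the LMO gives $\langle\mathbf B_t,u\rangle=-h(\mathbf B_t)$, and $\langle v,u\rangle\le h(v)\le|v|$ for every $v$. So this group contributes

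$$\begin{aligned}
\langle\nabla f(\mathbf y_t),u\rangle&\le-h(\mathbf B_t)+|\nabla f(\mathbf y_t)-\mathbf B_t|\\
&\le-h(\nabla_t)+2|\mathbf B_t-\nabla_t|+A\\
&\le-h(\nabla_t)+2\big(A/\alpha+q^t\eta\sigma+|z_t|\big).
\end{aligned}$$

The second line uses the triangle inequality and Lemma A.1. The third uses (A.3) and $1+2q/\alpha\le2/\alpha$.

Sum over the groups and over $t<T$. Using $f(\mathbf x_T)\ge f^*$, $\sum_tq^t\le1/\alpha$ and (A.2), we obtain

$$\sum_{t<T}\sum_gh^g_{j_t}(\nabla_t)\le\Delta+2T\sum_g\eta^g\Big(\frac{\widehat L^g\eta^g}{\alpha^g}+\frac{\sigma^g}{\alpha^gT}+\sigma^g\theta^g\Big).$$

By (1), the $t$-th term on the left is at least $(\min_g\eta^g_{j_t})\,\mathcal G(\mathbf x_t)$. These weights sum to $\gamma T$ because $p\mid T$. Dividing by $\gamma T$ proves (A.1). ∎

### A.4 Step-Size and Momentum Choice

*Proof of Theorem 1.* Fix a group and put $a=\sqrt{\Delta\widehat L/T}$, so that $R=a+\sqrt{a\sigma}$ and $Z=4\kappa\sigma^2/(aT)$. The choice (4) reads $\eta=a\sqrt\alpha/\widehat L$ and $1/\alpha=\max\{1,\sigma/a\}$, including when $\sigma=0$. In particular, $a/\sqrt\alpha\le R$ and $\sigma\le a/\alpha$. It follows that

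$$\frac\Delta{\eta T}=\frac{\widehat L\eta}\alpha=\frac a{\sqrt\alpha}\le R,\qquad \sigma\sqrt\alpha\le R,\qquad \frac\sigma{\alpha T}\le\frac a{\alpha^2T}\le R+\frac{\sigma^2}{aT}.\tag{A.4}$$

Since $\Delta/(\gamma T)=\kappa\Delta/(\eta T)\le\kappa R$ for any group, (A.1) becomes

$$\min_{0\le t<T}\mathcal G(\mathbf x_t)\le\sum_g\Big[5\kappa^gR^g+\tfrac12Z^g+2\kappa^g\sigma^g\theta^g\Big].\tag{A.5}$$

Subadditivity of the square root and (A.4) give $\sigma\theta\le KR+K\sigma\sqrt{2\log(H/\delta)/T}$. This proves (6).

For (5), we use

$$\theta\le\frac1{\alpha T}+K\sqrt{2\alpha\log(2H/\delta)}.$$

If $\alpha T\le1$, this holds because $\theta\le1$. Otherwise it holds because $1/T<\alpha$ and $1\le2\log2$. With (A.4), it yields

$$2\kappa\sigma\theta\le2\kappa R+\tfrac12Z+2\kappa KR\sqrt{2\log(2H/\delta)},$$

and substituting into (A.5) proves (5). Finally, (5) implies (7) because $7\le10\rho^g$, $2\sqrt2\le8$ and $T\ge1$. ∎
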